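# A Short Proof of the Convexity and Lipschitz Differentiability of the Exact Poisson-Gaussian Neg-Log-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Photon counts perturbed by electronic noise are commonly described by a Poisson-Gaussian model. Chouzenoux, Jezierska, Pesquet and Talbot showed that its neg-log-likelihood has a Lipschitz gradient on the nonnegative orthant, with an explicit constant. They also showed that it is convex there for Generalized-Gaussian noise of any shape parameter $\beta\ge1$. We give a short, self-contained proof of both results, with the same constant and the same strict convexity statement. The second derivative is expressed through averages over the unobserved photon count. The Lipschitz constant then comes from the nonnegativity of a variance, and convexity from a classical sign argument applied to a single series. The same formulas give Lipschitz differentiability on the orthant for every $\beta>0$, which those authors left open for $\beta\neq2$.

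## 1 Introduction

Many imaging devices record a Poisson count to which read-out noise has been added. The likelihood of such a measurement is an infinite series. To use it in a gradient-based restoration method, one would like its negative logarithm to be convex and to have a gradient with a known Lipschitz constant.

For Gaussian read-out noise, convexity goes back to Benvenuto *et al.* [1]. Chouzenoux *et al.* [4] extended it to Generalized-Gaussian noise with $\beta\ge1$, and found a Lipschitz constant in the Gaussian case. That constant limits the step size of their algorithm [6] and has been reused in phase retrieval [12]. Each of their two proofs expands a product of series and rearranges the resulting double sum until its sign is visible.

Outside imaging, the convexity property is known in another form: Poisson averages of a log-concave sequence are log-concave in the intensity. Versions of this fact have been obtained by total positivity [5], by a product approximation of the exponential [8], and by a discrete Prékopa-Leindler inequality [13]. It also follows from a lemma of Biernacki and Krzyż on quotients of power series [2]. These statements do not supply the Lipschitz constant of [4], for which we know of no other earlier proof.

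This paper derives both properties from one computation. It provides:

- a proof of the Gaussian Lipschitz bound [4, Theorem 1] and of the convexity result for $\beta\ge1$ [4, Theorem 2], with no double series, approximation argument or auxiliary theorem on log-concavity;
- explicit Lipschitz constants on the nonnegative orthant for every $\beta>0$, which answer the question that closes [4].

Section 2 sets up the model and contains the complete proof of the two theorems. Section 3 treats arbitrary shape parameters. Section 4 compares the argument with earlier ones and credits its ingredients, and Section 5 concludes.

## 2 Degradation model

Let $H\in[0,+\infty)^{Q\times N}$, $y\in\mathbb R^Q$, $\sigma>0$ and $\beta>0$. Given an image $x\in[0,+\infty)^N$, each observation $y_i$ is modeled as a Poisson count of mean $[Hx]_i$ plus Generalized-Gaussian noise, all these variables being independent. The neg-log-likelihood is

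$$
\Phi^{(\beta)}(x)=\sum_{i=1}^Q\Phi_i([Hx]_i),\qquad
\Phi_i(u)=-\log\left(\sum_{n=0}^{+\infty}\frac{u^ne^{-u}}{n!}\,
\frac{\beta}{2\sqrt2\,\sigma\,\Gamma(1/\beta)}\,
e^{-\left(\frac{|y_i-n|}{\sqrt2\sigma}\right)^{\beta}}\right), \tag{1}
$$

with $0^0=1$. The Poisson-Gaussian case is $\beta=2$. Below, sums over $n$ run over $\mathbb N=\{0,1,\dots\}$, dots denote derivatives, and $\|H\|$ is the spectral norm.

Fix $i\in\{1,\dots,Q\}$ and set

$$
g_i(t)=\left(\frac{|y_i-t|}{\sqrt2\sigma}\right)^{\beta},\qquad
w_n=e^{-g_i(n)},\qquad
r_n=\frac{w_{n+1}}{w_n},\qquad
s(u)=\sum_n w_n\frac{u^n}{n!}. \tag{2}
$$

Since $0<w_n\le1$, the function $s$ is entire, and it is positive on $[0,+\infty)$. Up to an additive constant, $\Phi_i(u)=u-\log s(u)$. Hence $\Phi^{(\beta)}$ is smooth on a neighborhood of the orthant, where

$$
\nabla^2\Phi^{(\beta)}(x)=H^\top\operatorname{Diag}\big(\ddot\Phi_1([Hx]_1),\dots,\ddot\Phi_Q([Hx]_Q)\big)H. \tag{3}
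$$

In particular, if $|\ddot\Phi_i|\le\mu_i$ on $[0,+\infty)$ for every $i$, then $\nabla\Phi^{(\beta)}$ is Lipschitz on the orthant with constant $\|H\|^2\max_i\mu_i$.

Now fix $u\ge0$ and define

$$
p_n=\frac{w_nu^n}{n!\,s(u)},\qquad \xi=\frac{\dot s(u)}{s(u)},
\qquad\text{so that}\qquad \ddot\Phi_i(u)=\xi^2-\frac{\ddot s(u)}{s(u)}.
$$

The weights $p_n$ are nonnegative and sum to $1$. They form the distribution of the photon count given $y_i$.

The derivatives of $s$ can be read in two ways. First, differentiation replaces $w_n$ by $w_{n+1}=r_nw_n$, and differentiating twice replaces it by $r_nr_{n+1}w_n$. Therefore

$$
\xi=\sum_np_nr_n,\qquad\qquad \ddot\Phi_i(u)=\xi^2-\sum_np_nr_nr_{n+1}. \tag{4}
$$

Second, the operator $u\,\mathrm d/\mathrm du$ multiplies the $n$-th term of a power series by $n$. Applied to $s$ and to $\dot s$, it gives $u\xi=\sum_nnp_n$ and $u\ddot s(u)/s(u)=\sum_nnp_nr_n$. Therefore

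$$
u\,\ddot\Phi_i(u)=\sum_np_n\,n\,(\xi-r_n). \tag{5}
$$

Formula (4) will bound $\ddot\Phi_i$ from above, and formula (5) from below. The next two theorems are those of [4], with the same numbering.

**Theorem 1.** *The gradient of $\Phi^{(2)}$ is $\mu$-Lipschitz on $[0,+\infty)^N$, where*

$$
\mu=\|H\|^2\left(1-e^{-1/\sigma^2}\right)\exp\left(\frac{2\max_{1\le i\le Q}y_i-1}{\sigma^2}\right). \tag{6}
$$

*Proof.* For $\beta=2$, we have $r_n=r_0q^n$ with $r_0=e^{(2y_i-1)/(2\sigma^2)}$ and $q=e^{-1/\sigma^2}<1$. The mean $\xi$ of the $r_n$ thus lies in $(0,r_0]$. Their variance is nonnegative, that is, $\sum_np_nr_n^2\ge\xi^2$. By (4),

$$
\ddot\Phi_i(u)=\xi^2-q\sum_np_nr_n^2\;\le\;(1-q)\,\xi^2\;\le\;(1-q)\,r_0^2. \tag{7}
$$

The next proof shows, independently of this one, that $\ddot\Phi_i(u)\ge0$. The constant (6) then follows from (3). $\square$

**Theorem 2.** *If $\beta\ge1$, then $\Phi^{(\beta)}$ is convex on $[0,+\infty)^N$. If $\beta>1$ and $H$ is injective, the convexity is strict.*

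*Proof.* By (3), we need $\ddot\Phi_i\ge0$ on $[0,+\infty)$, with strict inequality when $\beta>1$. The function $g_i$ is convex, strictly so when $\beta>1$. Hence $r_n=e^{g_i(n)-g_i(n+1)}$ is nonincreasing in $n$, and strictly decreasing when $\beta>1$. This settles the case $u=0$, where (4) reads $\ddot\Phi_i(0)=r_0(r_0-r_1)$.

Let $u>0$. The $r_n$ cannot all exceed their mean $\xi$, so there is a first index $k$ with $r_k\le\xi$. Since $\sum_np_n(\xi-r_n)=0$, formula (5) can be written

$$
u\,\ddot\Phi_i(u)=\sum_np_n\,(n-k)\,(\xi-r_n). \tag{8}
$$

The factors $n-k$ and $\xi-r_n$ are both negative for $n<k$, and both nonnegative for $n\ge k$. Every term is therefore nonnegative. When $\beta>1$, the term $n=k+1$ is positive, because $p_{k+1}>0$ and $r_{k+1}<r_k\le\xi$. $\square$

The right-hand side of (7) equals $\ddot\Phi_i(0)$. We have thus also recovered the pointwise bound $\ddot\Phi_i(u)\le\ddot\Phi_i(0)$ obtained in [4] for $\beta=2$. Since it is attained at $u=0$, the constant (6) cannot be lowered when $H$ is the identity.

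## 3 Extension to other shape parameters

### 3.1 Lipschitz differentiability result

Formula (4) shows that $\ddot\Phi_i$ is bounded as soon as the ratios $r_n$ are. This settles the problem raised in [4, Section 5].

**Theorem 3.** *Let $\beta>0$ and $\kappa=(\sqrt2\sigma)^{-\beta}$. The gradient of $\Phi^{(\beta)}$ is Lipschitz on $[0,+\infty)^N$ with constant $\|H\|^2\max_i\mu_i$, where*

$$
\mu_i=\begin{cases}
\exp\Big(2\kappa\big(|y_i|^\beta-|y_i-1|^\beta\big)\Big)&\text{if }\beta\ge1,\\[2pt]
e^{2\kappa}-e^{-2\kappa}&\text{if }0<\beta<1.
\end{cases} \tag{9}
$$

*If $\beta\ge1$, then $\mu_i$ may be lowered to $\sup_n r_n(r_n-r_{n+1})$, with $r_n$ defined from $y_i$ by (2).*

*Proof.* Let $\beta\ge1$. The proof of Theorem 2 shows that $0<r_{n+1}\le r_n\le r_0$ and $\ddot\Phi_i\ge0$. Inserting $\xi^2\le\sum_np_nr_n^2$ in (4) gives

$$
0\le\ddot\Phi_i(u)\le\sum_np_nr_n(r_n-r_{n+1})\le\sup_nr_n(r_n-r_{n+1})\le r_0^2, \tag{10}
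$$

and $r_0^2$ is the first value in (9).

Let $0<\beta<1$. The map $t\mapsto t^\beta$ is increasing and subadditive on $[0,+\infty)$, so $|g_i(n+1)-g_i(n)|\le\kappa$. Hence $r_n\in[e^{-\kappa},e^{\kappa}]$ for every $n$. By (4), $\ddot\Phi_i(u)$ is the difference of two numbers in $[e^{-2\kappa},e^{2\kappa}]$, so $|\ddot\Phi_i(u)|\le\mu_i$.

In both cases, (3) completes the proof. $\square$

For $\beta=2$, the supremum in (10) is reached at $n=0$ and gives back (6). We do not claim that the constants are optimal for other values of $\beta$.

### 3.2 Optimization issues

The algorithm of [4] needs a data fidelity term defined on all of $\mathbb R^N$. For $\beta\ge1$, the construction used there still applies: continue each $\Phi_i$ to $u<0$ by its second-order Taylor polynomial at $0$. The result is twice continuously differentiable, with second derivative in $[0,\mu_i]$. The extended data term is thus convex on $\mathbb R^N$, and its gradient has the Lipschitz constant of Theorem 3. Numerical truncation of the series is not considered here.

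For $0<\beta<1$, convexity can fail. If $y_i\le0$, then $g_i$ is strictly concave on $[0,+\infty)$. In that case $r_1>r_0$, and $\ddot\Phi_i(0)=r_0(r_0-r_1)<0$.

## 4 Comparison with existing proofs

### 4.1 Lipschitz constant

The proof in [4] expands $\ddot\Phi_i(0)s^2-\dot s^2+s\ddot s$ as a double series. It separates the diagonal, pairs the remaining terms, and completes a square in each pair. The constant has to be known in advance. Line (7) replaces that calculation and produces the constant directly.

Discarding a variance is a familiar way to bound the log-curvature of a mixture; see [7] for related bounds for Markov semigroups. We have not found it applied to this likelihood. The closest estimate we know is [13, Corollary 2.4], which gives $\xi\le r_0$ for log-concave weights. Together with convexity, it implies $0\le\ddot\Phi_i\le r_0^2$, so the first case of (9) could also be deduced from that work. It does not give the factor $1-e^{-1/\sigma^2}$ required by Theorem 1.

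### 4.2 Convexity

Table 1 lists the steps of the earlier arguments that are no longer needed.

| Source | Main steps | Conclusion |
|---|---|---|
| Chouzenoux *et al.* [4] | Reindexing and symmetrizing a double series, then a case study of the derivative of $\lvert t\rvert^\beta-\lvert t-1\rvert^\beta$ | Theorem 2 |
| Gurvits [8, Section 2] | Preservation of log-concavity by $I+tS$, with $S$ the shift, then passage to the limit in $(I+uS/m)^m$ | Non-strict inequality |
| López-Rivera and Shenfeld [13, Section 2] | The discrete Prékopa-Leindler inequality of Klartag and Lehec [11] | Non-strict inequality |

Table 1: Earlier proofs that $\dot s^2\ge s\ddot s$ on $[0,+\infty)$, valid for the weights (2) with $\beta\ge1$.

One can also quote the Biernacki-Krzyż lemma [2] (see [10] for its history), by which $\dot s/s$ inherits the monotonicity of the coefficient ratios $r_n$. That lemma contains the whole difficulty. Identity (8) proves the case needed here, including the strict sign of the derivative.

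The devices behind (8) are classical. Centering a sum at its only sign change is a standard proof of Chebyshev's covariance inequality, and a basic tool for families with monotone likelihood ratio [9]. The two readings of a derivative in (4) and (5) are a form of the Poisson identity underlying the Stein-Chen method [3]. Our contribution is the reduction of both theorems of [4], with their constant and strictness, to (7) and (8), along with the extension in Section 3.

## 5 Conclusion

The curvature of the exact neg-log-likelihood is governed by the ratios $r_n$ of consecutive values of the noise density. For $\beta\ge1$ they are nonincreasing, which gives convexity on the orthant. For $\beta=2$ they are geometric, which gives the constant of Chouzenoux *et al.* For every $\beta>0$ they are bounded, which gives a Lipschitz gradient on the orthant. Finding the smallest Lipschitz constant for $\beta\ne2$ is a natural next question.
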